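# Tight complexity bounds for convex order-value optimization under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order-value optimization (OVO) minimizes the $p$-th smallest of $m$ functions of $n$ variables. Let $k=m-p$, $s=\min\{p,n+1\}$ and $B=\binom{s+k}{k}$. If the functions and the domain are convex and the minimax subproblems have solutions, $B$ such subproblems suffice for global minimization. We prove that, under the Strong Exponential Time Hypothesis, no algorithm runs in time $B^{1-\varepsilon}$ times a polynomial. This holds even if the functions are absolute values of affine functions and one only asks whether the optimal value is zero. The bound applies separately to every regularly growing sequence of sizes for which $B$ is superpolynomial in $m$ and $\min\{s,k\}/\log\log m\to\infty$. Under the same assumptions, enumeration of supports has the optimal exponent for finding exact sparse solutions of linear systems. When $m\ge 2(n+k+1)$, the bound extends to Value-at-Risk minimization and to the recognition of stationary points. For $n\ge2$ and $m\ge nk$, we also prove unconditionally that deterministic black-box methods need $\binom{n+k-1}{k}-1$ convex subproblems.

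**Keywords:** Order-value optimization, minimax problems, robust regression, sparse solutions, Value-at-Risk, fine-grained complexity.

## 1 Introduction

Let $f_1,\dots,f_m$ be real functions on $\Omega\subset\mathbb R^n$ and let $p\in I=\{1,\dots,m\}$. Write $f(x)$ for the $p$-th smallest of the numbers $f_1(x),\dots,f_m(x)$. The OVO problem, introduced by Andreani, Dunder and Martínez [1], is

$$\text{Minimize } f(x)\quad\text{s.t. } x\in\Omega. \tag{1}$$

If $f_i(x)$ is the loss of a portfolio in scenario $i$, then $f$ is its Value-at-Risk (VaR). Another basic case is the *regression problem*

$$\Omega=\mathbb R^n,\qquad f_i(x)=|\langle a_i,x\rangle-y_i|,\qquad a_i\in\mathbb Z^n,\ y_i\in\mathbb Z. \tag{2}$$

For $p\approx m/2$, this is least median of squares regression [22].

In [2], problem (1) was reformulated as a smooth nonlinear program. Its authors identified the large number of local minimizers as the main practical obstacle, and proposed building algorithms on the connection with minimax problems. Here we determine how much global minimization costs when the $f_i$ are convex. Define

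$$k=m-p,\qquad s=\min\{p,n+1\},\qquad B=\binom{s+k}{k}. \tag{3}$$

If $p\le n+1$, then $B$ is the number of ways of discarding $k$ functions. If $p\ge n+1$, then $B$ is within a factor $m$ of $\binom{n+k}{k}$, which is the number of local minimizers of (2) for data in general position [17].

Random sampling solves (2) in time $B$ times a polynomial. Our main result, Theorem 4.1, is that $B$ cannot be replaced by $B^{1-\varepsilon}$ unless the Strong Exponential Time Hypothesis (SETH) fails, even for deciding whether the optimal value is zero. The proportions between $m$, $n$ and $p$ may be prescribed. We require only that the sizes grow regularly, that $B$ be superpolynomial in $m$, and that $\min\{s,k\}$ grow faster than $\log\log m$. For example, under SETH:

- deciding whether half of $m$ linear equations can be satisfied cannot be done in time $(2-\varepsilon)^m$ times a polynomial;
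- deciding whether a linear system in $m$ unknowns has a solution with at most $k=\lceil\log m\rceil$ nonzero entries cannot be done in time $m^{(1-\varepsilon)k}$ times a polynomial.

NP-hardness is known for VaR minimization [3], least median of squares [9] and sparse solutions [20]. Algorithms that enumerate bases with few violated constraints were studied in [18, 11]. For robust regression, Chin, Cai and Neumann [5] give bounds of the forms $(n+1)^k$ and $(k+1)^n$ times a polynomial, and prove W[1]-hardness in $n$. For fixed $n$, a case that Theorem 4.1 does not cover, tight lower bounds for regression and classification were derived from the affine degeneracy conjecture [9, 19].

The closest results that we know are the following. Gupte and Vaikuntanathan [12] proved, under several fine-grained hypotheses, that brute force is essentially optimal for minimizing a residual norm over sparse vectors. That problem is more general than deciding whether the residual can vanish. The classical reductions to exact linear dependence [16, 8] start from subset-sum problems, which can be solved in about the square root of the enumeration time. Over a fixed finite field, tight SETH bounds for decoding in terms of the dimension are given in [24].

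Our reduction borrows two ideas. One is to read a subset sum from a coefficient of a polynomial with prescribed roots [16, 8]. The other is to pack many Boolean products into a few integer products by Chinese remaindering, and then enumerate the possible results [25, 4]. The new ingredient is a system of *linear* equations that carries out these multiplications while spending only one equation on each selectable item, together with an argument that excludes all unintended solutions.

The upper bounds are in Section 2. Section 3 contains the construction of the linear system. In Section 4 we prove the main theorem and apply it to sparse solutions, VaR and the optimality condition of [2]. Section 5 gives an unconditional bound for methods based on convex subproblems. Limitations are discussed in Section 6.

Logarithms are in base 2, $\|\cdot\|$ is the Euclidean norm and $\#A$ is the cardinality of $A$. Numerical data are written in binary, and "poly" denotes a polynomial in the length of the input. Boolean formulas are in conjunctive normal form, and the *width* of a formula is the largest number of literals in a clause.

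## 2 Solution by means of minimax problems

In this section $\Omega$ is nonempty, closed and convex, and the $f_i:\mathbb R^n\to\mathbb R$ are convex. For nonempty $S\subset I$, put

$$v(S)=\min_{x\in\Omega}\max_{i\in S}f_i(x).$$

We assume that these minima are attained, as they are for compact $\Omega$ and for (2). Let $x(S)$ be the minimizer of least norm. Since $f(x)=\min_{\#S=p}\max_{i\in S}f_i(x)$, the optimal value of (1) is $\min_{\#S=p}v(S)$.

The arguments of this section adapt random sampling [6, 11] and combinatorial Benders cuts [7]. We include them to have upper bounds that need no nondegeneracy assumption.

**Lemma 2.1.** *Every nonempty $S\subset I$ contains a nonempty set $T$ with $\#T\le n+1$ such that $v(R)=v(S)$ and $x(R)=x(S)$ whenever $T\subset R\subset S$.*

*Proof.* The set

$$C=\{(x,z)\in\Omega\times\mathbb R \mid z<v(S),\ \text{ or } z=v(S)\text{ and }\|x\|<\|x(S)\|\}$$

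is nonempty and convex. The epigraphs of the $f_i$, $i\in S$, have common points, but none in $C$. By Helly's theorem in $\mathbb R^{n+1}$, some collection of at most $n+1$ of these epigraphs has no common point in $C$. Let $T$ be its index set.

If $T\subset R\subset S$, the epigraphs indexed by $R$ contain $(x(S),v(S))$ and have no common point in $C$. The result follows from the uniqueness of the minimizer of least norm. □

**Theorem 2.1.** *Under the assumptions of this section:*

*(a) A randomized algorithm solves (1) with probability at least $1-e^{-2}$ by computing at most $2mB$ points $x(R)$. In particular, (2) can be solved in randomized time $B\cdot\mathrm{poly}$, and so can (1) for rational affine functions on a rational polytope.*

*(b) Suppose that a minimax solver, given $S$, returns a minimizer and a set $T\subset S$ with $\#T\le n+1$ and $v(T)=v(S)$. Then a deterministic algorithm solves (1) with at most $B$ calls to the solver.*

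*Proof.* (a) Let $S$ be an optimal set of $p$ indices and take $T$ from Lemma 2.1, so that $\#T\le s$. Order $I$ uniformly at random and compute $x(R)$ for every nonempty initial segment $R$. With probability $\binom{\#T+k}{k}^{-1}\ge1/B$, all of $T$ precedes all of $I\setminus S$. In that case one of the computed points is $x(S)$. Repeat $2B$ times and keep the best point. In the two special cases, $x(R)$ is obtained from a linear program and a convex quadratic program.

(b) At iteration $j$, choose a set $G_j$ of $k$ indices that meets each of $T_1,\dots,T_{j-1}$, and stop if there is none. Call the solver on $I\setminus G_j$, obtaining $x^j$ and $T_j$.

We have $\#T_j\le s$, $\#G_j=k$, $T_j\cap G_j=\emptyset$, and $T_i\cap G_j\ne\emptyset$ for $i<j$. The skew Bollobás theorem [10, 15] states that a sequence of pairs with these properties has at most $\binom{s+k}{k}$ terms. At termination, every set $S$ of $p$ indices contains some $T_j$, so $v(S)\ge v(T_j)\ge f(x^j)$. Hence the best $x^j$ is optimal. □

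Part (b) counts subproblems only. It does not bound the work of finding the sets $G_j$.

## 3 Linear-equation reformulation of a selection problem

A *selection problem* consists of the following data.

1. Items $1,\dots,b$ are partitioned into *cells*, numbered $c=1,2,\dots$. Cell $c$ has a quota $h_c$ between 1 and its size. A *selection* is a set $S$ with exactly $h_c$ items from each cell $c$. We put $h=\sum_c h_c$.
2. The cells are partitioned into nonempty *classes* $1,\dots,D$, with integer *levels* $1\le\ell(1)\le\dots\le\ell(D)\le L$.
3. A Boolean formula $\Psi$ is given, and each of its variables belongs to a class. The value of a variable is a given integer constant plus a sum of given integer weights of the selected items of its class. This value is 0 or 1 for every selection.
4. Every clause is nonempty, and its literals belong to classes of distinct levels. Each class meets at most $W$ clauses, where $W\ge1$.

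The problem is *solvable* if some selection satisfies $\Psi$.

We shall associate one linear equation with each item, so that selecting an item means satisfying its equation. One further equation will test $\Psi$. The construction uses two moduli: the formula is evaluated modulo $P$, and unintended solutions are excluded modulo $q$.

Set $\ell(0)=0$ and $\ell(D+1)=L+1$, and write $i\prec j$ if $\ell(i)<\ell(j)$.

**The modulus $q$**

Let $Z=(D+1)!$. For $1\le j\le D+1$ and $0\le i\le D$, define

$$\Gamma_{ji}=\begin{cases}Z^{ij}&\text{if } i\prec j\text{ and }(j,i)\ne(D+1,0),\\ 0&\text{otherwise.}\end{cases}$$

Let $q$ be the least power of 2 with $q\ge2Z^{(D+1)^3}$. Then $\log q=O(D^5)$.

**Lemma 3.1.** *If a square submatrix of $\Gamma$, with rows and columns in increasing order, has no zero on its diagonal, then its determinant is not divisible by $q$.*

*Proof.* The diagonal term of the determinant is $Z^E$ with $E\le(D+1)^3$. By the strict rearrangement inequality, every other term has absolute value at most $Z^{E-1}$. There are fewer than $Z$ other terms. So the determinant lies strictly between $0$ and $2Z^E\le q$. □

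**The modulus $P$**

A clause shares a class with at most $L(W-1)$ other clauses. Greedy coloring therefore divides the clauses into at most $LW$ *rounds*, such that clauses of the same round have no class in common. Label the rounds by the smallest distinct odd primes $\pi>D$, and let $P$ be the product of the labels. Then $\log P=O(LW\log(2LWD))$. Put

$$M=Pq.$$

To a clause with classes $j_1<\dots<j_r$ we associate the path

$$0\to j_1\to\dots\to j_r\to D+1.$$

Let $\chi^\pi_{ji}=1$ if $i\to j$ is an arc of a path of round $\pi$, and $\chi^\pi_{ji}=0$ otherwise.

At most one literal of round $\pi$ belongs to class $j$. Let $g^\pi_j(S)=1$ if there is such a literal and it is false under $S$, and $g_j^\pi(S)=0$ otherwise. By condition 3, we can write

$$g_j^\pi(S)=\kappa_j^\pi+\sum_{i\in S_j}\alpha_i^\pi$$

with known integers $\kappa_j^\pi,\alpha_i^\pi$. Here $S_j$ is the set of selected items of class $j$.

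Using the Chinese remainder theorem, choose integers as in Table 1.

| Integer | Range | Modulo each $\pi$ | Modulo $q$ |
|---|---|---|---|
| $\alpha_i$, for an item $i$ | $[iM,(i+1)M)$ | $\alpha_i^\pi$ | $0$ |
| $\kappa_j$, for a class $j$ | $[0,M)$ | $\kappa_j^\pi$ | $0$ |
| $\gamma_{ji}$, for $i\prec j$ | $[0,M)$ | $\chi_{ji}^\pi$ | $\Gamma_{ji}$ |

Table 1. Coefficients of the construction.

The $\alpha_i$ are positive and distinct, and their sum is less than $2b^2M$. Define $\sigma_j=\kappa_j+\sum_{i\in S_j}\alpha_i$, which depends only on $S_j$. Then

$$0\le\sigma_j\le3b^2M,\qquad \sigma_j\equiv0\pmod q,\qquad\sigma_j\equiv g_j^\pi(S)\pmod\pi. \tag{4}$$

**Lemma 3.2.** *Let $S$ be a selection and let $\rho_1,\dots,\rho_D\in M\mathbb Z$. Define integers recursively by*

$$\omega_0=1,\qquad\lambda_j=\sum_{i\prec j}\gamma_{ji}\omega_i\quad(1\le j\le D+1), \tag{5}$$

$$\omega_j=\sigma_j\lambda_j+\rho_j\quad(1\le j\le D). \tag{6}$$

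*Then $M$ divides $\lambda_{D+1}$ if, and only if, $S$ satisfies $\Psi$.*

*Proof.* The numbers $\omega_1,\dots,\omega_D$ and $\gamma_{D+1,0}$ are divisible by $q$. So $q$ always divides $\lambda_{D+1}$.

Now work modulo $\pi$. The paths of round $\pi$ meet only at their ends. Along one of them, $\lambda_{j_1}\equiv1$ and $\lambda_{j_{a+1}}\equiv\omega_{j_a}$. Hence

$$\omega_{j_r}\equiv g^\pi_{j_1}(S)\cdots g^\pi_{j_r}(S).$$

This product is 1 if the clause is false and 0 if it is true. Thus $\lambda_{D+1}$ is congruent to the number of false clauses of the round. That number is at most $D<\pi$, so it vanishes modulo $\pi$ only when it is zero. □

**The equations**

Cell $c$ receives $h_c$ real unknowns, namely $\mu_c$ and $x_{c,0},\dots,x_{c,h_c-2}$. From now on, $\lambda_j$ and $\omega_j$ are the affine functions of the unknowns defined recursively by (5) and

$$\omega_j=\kappa_j\lambda_j+\sum_{c\text{ in class }j}\mu_c\qquad(1\le j\le D). \tag{7}$$

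Let $K=2b^2M^2$. For a cell $c$ of class $j$, define the polynomial

$$R_c(t)=Mt^{h_c+1}+(\lambda_j+cK)\,t^{h_c}-\mu_c\,t^{h_c-1}+\sum_{a=0}^{h_c-2}x_{c,a}t^a.$$

Given an integer $v$, consider the system

$$R_c(\alpha_i)=0\quad\text{for every cell }c\text{ and every item }i\text{ of }c, \tag{8}$$

$$\lambda_{D+1}=v. \tag{9}$$

These are $b+1$ linear equations with integer coefficients in $h$ unknowns. The next lemma shows how they produce the multiplications in (6).

**Lemma 3.3.** *Give the unknowns arbitrary real values, and let $j$ be a class.*

*(a) In each cell $c$, at most $h_c+1$ equations hold. This number is reached in at most one cell of class $j$, and if it is reached, then $\lambda_j\in M\mathbb Z$.*

*(b) Suppose that $S_j$ consists of $h_c$ items from each cell $c$ of class $j$, and that all their equations hold. Then $\omega_j=\sigma_j\lambda_j+\rho_j$, where $\rho_j\in M\mathbb Z$ and $0\le\rho_j\le8b^6M^3$.*

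*Proof.* (a) The degree of $R_c$ is exactly $h_c+1$. If $h_c+1$ of the $\alpha_i$ are roots and their sum is $e$, then

$$\lambda_j=-cK-Me\in M\mathbb Z.$$

Since $0<Me<K$, the value of $\lambda_j$ determines $c$.

(b) Let $e_1,e_2$ be the first two elementary symmetric functions of the $h_c$ chosen roots in cell $c$, with $e_2=0$ if $h_c=1$. For some real $u$,

$$R_c(t)=(Mt+u)(t^{h_c}-e_1t^{h_c-1}+e_2t^{h_c-2}-\cdots).$$

Comparing coefficients gives $u=\lambda_j+cK+Me_1$ and

$$\mu_c=ue_1-Me_2=e_1\lambda_j+\big[cKe_1+M(e_1^2-e_2)\big].$$

The bracket is a nonnegative multiple of $M$. It is at most $8b^5M^3$, because $c\le b$ and $e_1\le2b^2M$. Substitution in (7) gives the result. □

**Theorem 3.1.** *Let $V=(2bM)^{6L+1}$. The selection problem is solvable if, and only if, there is a multiple $v$ of $M$ in $[0,V]$ such that $h+1$ of the equations (8)–(9) have a common real solution. Moreover,*

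$$\log V=O\big(L\,[\log(2b)+LW\log(2LWD)+D^5]\big), \tag{10}$$

*and each of these systems can be constructed in time polynomial in $L$ and the length of the selection problem.*

*Proof.* Estimate (10) follows from the bounds on $P$ and $q$. The coefficients are obtained from Table 1, powers $\alpha_i^a$ with $a\le b+1$, and the recursions (5) and (7), which have depth $O(L)$. So they can be computed in the stated time.

Assume that $S$ satisfies $\Psi$. We assign the unknowns level by level. When class $j$ is reached, $\lambda_j$ is already determined. For each of its cells, choose the unknowns so that

$$R_c(t)=(Mt+\lambda_j+cK+Me_1)\prod_i(t-\alpha_i),$$

where $i$ runs over the selected items of the cell and $e_1$ is the sum of their $\alpha_i$. This is possible because the two leading coefficients have the prescribed values. Then the $h$ selected equations hold. By Lemmas 3.3(b) and 3.2, $v=\lambda_{D+1}$ is a nonnegative multiple of $M$.

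To bound $v$, suppose that $\omega_i\le U$ for all $i\prec j$, where $U\ge1$. Since $D\le b$, we get $\lambda_j\le2bMU$. If $j\le D$, it follows that

$$\omega_j\le6b^3M^2U+8b^6M^3\le(2bM)^6U.$$

Induction over the $L$ levels gives $v\le V$.

Conversely, let $v\in M\mathbb Z$ and fix a real point at which at least $h+1$ equations hold. Define two sets:

- $X$ consists of the classes having a cell $c$ in which fewer than $h_c$ equations hold.
- $Y$ consists of the classes having a cell $c$ in which $h_c+1$ equations hold, together with $D+1$ if (9) holds.

These sets may intersect. By Lemma 3.3(a), at most $h+\#Y-\#X$ equations hold. Therefore

$$\#Y>\#X,\qquad\text{and}\qquad\lambda_j\in M\mathbb Z\ \text{ for all } j\in Y. \tag{11}$$

We shall prove that $Y=\{D+1\}$.

First, for $j=1,\dots,D+1$ there are integers $A_{ji}$ such that, at the fixed point,

$$\lambda_j=\sum_{i\in X\cup\{0\},\ i\prec j}A_{ji}\,\omega_i,\qquad A_{ji}\equiv\Gamma_{ji}\pmod q. \tag{12}$$

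This follows from (5) by induction on the level. Indeed, if $i\prec j$ and $i\notin X\cup\{0\}$, Lemma 3.3(b) gives $\omega_i=\sigma_i\lambda_i+\rho_i\omega_0$, with $\sigma_i$ and $\rho_i$ divisible by $q$. Eliminating $\omega_i$ by means of this identity and (12) for $\lambda_i$ changes the other coefficients only by multiples of $q$.

For $j\in Y$, subtract the integer $\lambda_j$ from $A_{j0}$. By (11), this preserves the congruences, and we obtain integers $A'_{ji}\equiv\Gamma_{ji}\pmod q$ with

$$\sum_{i\in X\cup\{0\},\ i\prec j}A'_{ji}\,\omega_i=0\qquad(j\in Y). \tag{13}$$

List $Y$ as $j_1<j_2<\cdots$ and $X$ as $i_1<i_2<\cdots$, and put $i_0=0$. Let $n_a=\#\{i\in X\mid i\prec j_a\}$. The elements counted by $n_a$ form an initial segment of $X$, and $n_a$ is nondecreasing in $a$. By (11), there is a least $r$ with $n_r<r$. Then $n_a\ge a$ for $a<r$, and so $n_r=r-1$.

The equations (13) for $j_1,\dots,j_r$ thus involve only $\omega_{i_0},\dots,\omega_{i_{r-1}}$. Their $r\times r$ matrix is singular, because $\omega_0=1$. Modulo $q$, it is the submatrix of $\Gamma$ with rows $j_1,\dots,j_r$ and columns $i_0,\dots,i_{r-1}$. By Lemma 3.1, some diagonal entry $\Gamma_{j_a i_{a-1}}$ is zero.

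However, $i_{a-1}\prec j_a$ for every $a\le r$, since $n_a\ge a-1$. So the zero entry must be $\Gamma_{D+1,0}$, which means that $j_1=D+1$. Hence $Y=\{D+1\}$ and, by (11), $X=\emptyset$.

It follows that exactly $h_c$ equations hold in each cell $c$, and they define a selection $S$. Also, (9) holds, so $M$ divides $\lambda_{D+1}$. By Lemmas 3.3(b) and 3.2, $S$ satisfies $\Psi$. □

## 4 Lower bound for the running time

We use SETH [13] in the following form. For every $\varepsilon>0$ there is a width $w$ such that no bounded-error randomized algorithm decides the satisfiability of formulas of width $w$ with $N$ variables in time $O(2^{(1-\varepsilon)N})$. Our reductions are deterministic, so the deterministic form of SETH gives the same conclusions for deterministic algorithms.

A *regime* is a pair of integer functions $n(m),p(m)\in\{1,\dots,m\}$, defined for all large $m$ and computable in time polynomial in $m$. Define $k,s,B$ by (3), and let $\beta=\beta(m)=\log B$. The regime is *admissible* if, as $m\to\infty$,

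$$\frac{\min\{s,k\}}{\log\log m}\to\infty,\qquad\frac{\beta(m)}{\log m}\to\infty,\qquad\frac{\beta(m+1)}{\beta(m)}\to1. \tag{14}$$

The second condition says that $B$ is superpolynomial, and the third excludes jumps. For instance, fix rationals $\tau,a\in(0,1)$. Then $p=\lceil\tau m\rceil$ is admissible together with any of $n=\lceil am\rceil$, $n=\lceil m^a\rceil$ and $n=\lceil\log m\rceil$. So is $k=\lceil\log m\rceil$ with $n=m-k-1$.

The following lemma encodes almost $\log B$ Boolean variables in systems of the prescribed size.

**Lemma 4.1.** *Fix an admissible regime, positive integers $w,\Delta$, and $\delta\in(0,1/2)$. Let $m$ be large. Let $\Phi$ be a formula of width at most $w$ with $N\le(1-\delta)\beta$ variables, each occurring in at most $\Delta$ clauses. In time $2^{o(\beta)}$ one can construct a list of integer systems of $s+k$ linear equations in $s-1$ unknowns, such that $\Phi$ is satisfiable if, and only if, one of the systems has a consistent subsystem of $s$ equations.*

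*Proof.* We may assume that the clauses are nonempty and have no repeated variables. Put

$$\nu=s-1,\qquad g=\nu+k,\qquad r=\min\{\nu,k\}.$$

Since $B=\binom gr(g+1)/s$, we have

$$r\log(g/r)\le\log\binom gr\le\beta,\qquad(1-o(1))\beta\le\log\binom gr\le r\log(eg/r). \tag{15}$$

Also $\beta\le(r+1)\log m$, so (14) implies $r/\log\beta\to\infty$. Take an integer $d$ within a factor 2 of $\min\{\sqrt{r\log\beta},(\log\beta)^2\}$. Then

$$d/\log\beta\to\infty,\qquad d=o(r),\qquad d=O((\log\beta)^2).$$

We shall construct $2^{o(\beta)}$ selection problems, one of which is solvable exactly when $\Phi$ is satisfiable. Each of them will satisfy

$$h\le\nu,\qquad b-h\le k,\qquad L=O(1),\qquad D\le d+L,\qquad W=O(\beta/d). \tag{16}$$

Fix $R\ge4$ such that $\log z-1\ge(1-\delta/2)\log(ez)$ for all $z\ge R$. There are two cases.

**(a)** Suppose that $g/r\ge R$. Let $u=\lfloor\log(g/r)\rfloor$. By (15), $ru\ge(1-\delta/2-o(1))\beta$.

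Color the variables with $L=w\Delta$ colors so that variables in a common clause have different colors. The colors will be the levels. Divide the variables of each color into groups of $u$, the last group possibly being smaller. There are at most $N/u+L$ groups, and this is at most $r$ for large $m$.

Each group receives a cell of $2^u$ items, labeled by the strings of $u$ bits. If $r=\nu$, the quota is 1, and the label of the selected item gives the values of the variables of the group. Otherwise the quota is $2^u-1$, and the label of the unselected item gives those values. In both cases each variable has the form required in condition 3, and every assignment comes from a selection.

Since $r(2^u-1)\le g-r$, we have $h\le\nu$ and $b-h\le k$. Form classes by taking the cells of each color $\lceil r/d\rceil$ at a time. Then $D\le d+L$, and each class meets at most $\Delta u\lceil r/d\rceil=O(\beta/d)$ clauses. This gives (16).

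**(b)** Suppose that $g/r<R$. Then $\theta=\nu/g\in[1/R,1-1/R]$ and $g\le R\beta$. Let $H$ be the binary entropy function. By (15) and $\binom g\nu\le2^{gH(\theta)}$, we have $\beta\le(1+o(1))gH(\theta)$.

Choose an integer $t\ge2R/\delta$, depending only on $R$ and $\delta$, such that

$$u:=\Big\lfloor\log\binom{t}{\lfloor\theta t\rfloor}\Big\rfloor\ge(1-\delta/4)\,tH(\theta)$$

for every $\theta\in[1/R,1-1/R]$. Fix a map $\{0,1\}^t\to\{0,1\}^u$ whose restriction to the strings with $\lfloor\theta t\rfloor$ ones is onto. Use it to express the variables of $\Phi$ in terms of $G=\lceil N/u\rceil$ blocks of $t$ new variables. For large $m$,

$$Gt\le\frac{1-\delta}{1-\delta/4}(1+o(1))g+t\le(1-\delta/2)g. \tag{17}$$

Each clause of $\Phi$ becomes a condition on at most $wt$ new variables, which we write as at most $2^{wt}$ clauses. In the resulting formula $\Psi$, the width and the number of occurrences of a variable are bounded by constants. If $\Psi$ is satisfiable, so is $\Phi$. If $\Phi$ is satisfiable, then $\Psi$ has a satisfying assignment with exactly $G\lfloor\theta t\rfloor$ ones.

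Color the new variables as in (a), with $L=O(1)$ colors. Divide each color into groups of $\lceil g/d\rceil$ variables, the last possibly being smaller. This gives $D\le d+L$ groups, each meeting $O(\beta/d)$ clauses. Each group becomes a class with a single cell, containing one item for each variable and one dummy item. A variable is true when its item is selected.

Form one selection problem for every vector of quotas with sum $h=G\lfloor\theta t\rfloor+D$. There are at most $(g+1)^D=2^{o(\beta)}$ such vectors. Any satisfying selection gives a satisfying assignment of $\Psi$. Conversely, a satisfying assignment with $G\lfloor\theta t\rfloor$ ones, together with all the dummy items, solves one of these problems. By (17), for large $m$,

$$h\le(1-\delta/2)\nu+D\le\nu,\qquad b-h=G(t-\lfloor\theta t\rfloor)\le(1-\delta/2)k+g/t\le k.$$

The last inequality uses $g\le Rk$. So (16) holds in this case too.

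Now apply Theorem 3.1 to each selection problem. By (10) and (16),

$$\log V=O\big(\log m+(\beta/d)\log\beta+d^5\big)=o(\beta).$$

Thus the systems for all the values of $v$ can be listed in time $2^{o(\beta)}$. To each system add $\nu-h$ equations $0=0$, $k-(b-h)$ equations $0=1$, and $\nu-h$ unused unknowns. It then has $s+k$ equations and $s-1$ unknowns, and the threshold $h+1$ becomes $s$. □

**Theorem 4.1.** *Assume SETH. Fix an admissible regime and $\varepsilon>0$. No bounded-error randomized algorithm decides, in time $B^{1-\varepsilon}\cdot\mathrm{poly}$, whether a regression problem (2) with sizes $(m,n(m),p(m))$ has optimal value zero.*

*Proof.* Suppose that such an algorithm exists. We may assume that $\varepsilon<1$ is rational. Put $\delta=\varepsilon/8$, fix any width $w$, and consider a formula of width $w$ with $N$ variables.

The sparsification lemma [14] expresses it, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ formulas of width at most $w$ on the same variables. Each has at most $CN$ clauses, where $C=C(w,\delta)$. In each formula, at most $\delta N$ variables occur in more than $\Delta=\lceil wC/\delta\rceil$ clauses. Trying all values of those variables leaves at most $2^{2\delta N}$ formulas in which every variable occurs at most $\Delta$ times.

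Take the least $m$ with $(1-\delta)\beta(m)\ge N$. By (14),

$$\beta(m)=(1+o(1))\frac N{1-\delta},\qquad m=2^{o(N)}.$$

Apply Lemma 4.1 to each formula. Add $p-s$ equations $0=0$ and $n-s+1$ unused unknowns to each system, and let the $f_i$ be the absolute residuals. This is a regression problem of the prescribed sizes. Its optimal value is zero exactly when $s$ of the original equations are consistent.

Run the supposed algorithm on all these problems, taking the majority of $O(N)$ repetitions to control the error. This decides satisfiability in time $2^{(\eta+o(1))N}$, where

$$\eta=2\delta+\frac{1-\varepsilon}{1-\delta}\le1-\varepsilon+3\delta<1-\frac\varepsilon2.$$

Since $w$ is arbitrary, this contradicts SETH. □

**Remark.** By Theorems 2.1(a) and 4.1, under SETH the optimal exponent of $B$ is exactly 1 in every admissible regime. Since the lower bound concerns the value zero, it also applies to approximating the optimal value within any factor. For the same reason it applies to least trimmed squares, which minimizes the sum of the $p$ smallest squared residuals.

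We now give three further consequences. For linear functions on the whole space, the origin is a *first-order stationary point* in the sense of [2] if there is no direction along which $p$ of the functions are negative. By homogeneity, this is equivalent to the origin being a local minimizer.

**Theorem 4.2.** *Assume SETH, and fix an admissible regime and $\varepsilon>0$. None of the following problems with rational data can be decided in randomized time $B^{1-\varepsilon}\cdot\mathrm{poly}$.*

*(a) For $n=m-k-1$, so that $B=\binom mk$: whether a linear system in $m$ unknowns has a solution with at most $k$ nonzero entries.*

*(b) For $m\ge2(n+k+1)$: whether the optimal value of (1) is nonpositive, where the $f_i$ are linear and $\Omega$ is the unit simplex of $\mathbb R^{n+1}$. This is VaR minimization with $n+1$ assets and no short sales.*

*(c) For $m\ge2(n+k+1)$: whether the origin is a first-order stationary point of (1), where the $f_i$ are linear and $\Omega=\mathbb R^{n+1}$.*

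*Proof.* In all three cases $s=n+1$, so Lemma 4.1 produces systems $Ax=y$ with $n+k+1$ equations and $n$ unknowns. The question is whether some $x$ violates at most $k$ equations. By the proof of Theorem 4.1, it suffices to reduce this question to each of the three problems, in time polynomial in $m$ and the length of the system.

(a) The residual vectors $Ax-y$ form an affine subspace of $\mathbb R^m$. Gaussian elimination gives a linear system that defines this subspace, and we ask for a solution with at most $k$ nonzero entries.

(b) Take the functions $\pm(\langle a_i,x\rangle-y_i)$ and add zero functions until there are $m$. The number of positive functions equals the number of violated equations. Hence $f(x)\le0$ exactly when $x$ violates at most $k$ equations.

By Cramer's rule, we can compute a simplex in $\mathbb R^n$ that contains a solution of every consistent subsystem. In barycentric coordinates, our functions become linear functions on the unit simplex of $\mathbb R^{n+1}$.

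(c) By Cramer's rule, every inconsistent subsystem has an integer linear combination, with multipliers of polynomial length, whose left side is zero and whose right side is a nonzero integer. So we can compute a rational $\zeta>0$ such that a subsystem is consistent whenever all its absolute residuals at some point are smaller than $\zeta$. Take the linear functions

$$\pm(\langle a_i,x\rangle-y_ix_0)-\zeta x_0$$

of $(x,x_0)$, and add copies of $-x_0$ until there are $m$.

If $x$ violates at most $k$ equations, then at least $p$ functions are negative at $(x,1)$. Conversely, suppose that $p$ functions are negative at $(x,x_0)$. Then $|\langle a_i,x\rangle-y_ix_0|<\zeta x_0$ for at least $n+1$ indices $i$. Thus $x_0>0$, and the residuals at $x/x_0$ show that these equations are consistent. So the origin fails to be stationary exactly when some $x$ violates at most $k$ equations. □

All three problems can be solved in randomized time $B\cdot\mathrm{poly}$. For (a), enumerate the supports. For (b), apply Theorem 2.1(a) after eliminating one variable. For (c), apply it on the cube $[-1,1]^{n+1}$, where the extra variable costs at most a factor $m$.

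## 5 Lower bound for the number of convex subproblems

This section uses no complexity hypothesis. The set $\Omega$ is known, compact and convex. The $f_i$ are convex and continuously differentiable, and are accessible only through an oracle.

A *convex query* is a lower semicontinuous convex function $\Theta:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ that is nondecreasing in each of its last $m$ arguments. The oracle solves

$$\text{Minimize }\Theta(x,f_1(x),\dots,f_m(x))\quad\text{s.t. }x\in\Omega.$$

It either reports that the problem is infeasible, meaning that the objective is identically $+\infty$, or returns a minimizer of its choice with the values and gradients of all the $f_i$ there. This covers point evaluations, minimax problems on subsets, conditional Value-at-Risk problems and convex big-$M$ relaxations. An algorithm must work for every valid oracle.

The set $T$ in Theorem 2.1(b) can be determined from such an answer. It suffices to take at most $n+1$ active indices that satisfy the first-order optimality condition of the minimax problem, and these exist by Lemma 2.1. So $B\le\binom{n+k+1}{k}$ convex queries are enough.

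For the lower bound we hide the solution in one of many disjoint regions, as is customary in black-box complexity [21].

**Theorem 5.1.** *Let $n\ge2$, $k\ge1$, $m\ge nk$, $p=m-k$ and $J=\binom{n+k-1}{k}$. There is a compact convex set $\Omega\subset\mathbb R^n$ with the following property. Every randomized algorithm that makes at most $Q$ convex queries finds a global minimizer with probability at most $(Q+1)/J$, for some instance and some valid oracle. In particular, a deterministic algorithm needs at least $J-1$ queries.*

*Proof.* Let

$$\Omega=\Big\{x\in[0,k^2]^n\ \Big|\ \sum_{i=1}^n\sqrt{x_i}\ge k\Big\}.$$

Let $E$ be the set of the $J$ points $(u_1^2,\dots,u_n^2)$, where the $u_i$ are nonnegative integers with sum $k$. By strict concavity of the square root, each $z\in E$ is an extreme point of $\Omega$. Hence $z$ is outside the convex hull of the compact set $\{x\in\Omega\mid\|x-z\|\ge1/2\}$.

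Strict separation gives an affine function $a_z$ with $a_z(z)>0$ such that $U_z=\{x\in\Omega\mid a_z(x)\ge0\}$ lies in the open ball of radius $1/2$ about $z$. The sets $U_z$ are compact and pairwise disjoint.

For $F\subset E$, define instance $F$ by the $nk$ functions

$$x_i-t^2+\sum_{z\in E\setminus F}\max\{0,a_z(x)\}^2,\qquad i=1,\dots,n,\quad t=0,\dots,k-1,$$

and $m-nk$ functions equal to $-1$.

At $x\in\Omega$, at least $\sum_i\lceil\sqrt{x_i}\,\rceil$ functions are positive. This number exceeds $k$ unless $x\in E$. At $x\in F$, exactly $k$ functions are positive. At $x\in E\setminus F$, some coordinate satisfies $x_i<k^2$, and the function with $t=\sqrt{x_i}$ is an additional positive one. Therefore $f(x)\le0$ exactly when $x\in F$. In particular, $z$ is the only global minimizer of instance $\{z\}$.

We claim that an answer for instance $\emptyset$ is valid for all the instances $\{z\}$, with at most one exception.

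Suppose first that the answer is a minimizer $x$. If $x\notin U_z$, the functions of instances $\emptyset$ and $\{z\}$ agree near $x$. So $x$ is a local, and hence global, minimizer of the convex subproblem for $\{z\}$, with the same values and gradients.

Suppose now that the answer is "infeasible", and that the subproblem is feasible for two distinct instances $\{z\}$ and $\{z'\}$. By monotonicity of $\Theta$, its feasible set for instance $\{z,z'\}$ meets both $U_z$ and $U_{z'}$. This set is convex and is contained in $U_z\cup U_{z'}$, which is impossible. The claim is proved.

Fix an oracle for instance $\emptyset$, and let the oracle for $\{z\}$ give the same answer whenever that answer is valid. For fixed random bits, all but at most $Q$ of the instances $\{z\}$ produce the same run. The output of that run is correct for at most one of them. Averaging over $z$ and the random bits completes the proof. □

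**Remark.** We have $\binom{n+k+1}{k}/J\le(1+k/n)^2$. So, for $m\ge nk$, the algorithm of Theorem 2.1(b) uses the optimal number of subproblems up to a constant factor if $k=O(n)$. If $k=o(n)$, it is optimal among deterministic methods up to a factor $1+o(1)$.

## 6 Final remarks

The results support the diagnosis made in [2]. Under SETH, in every admissible regime with $p\ge n+1$, the worst-case cost of robust regression has the same exponent as the number of local minimizers of a generic instance. The lower bound applies to all algorithms, so no reformulation avoids it. A method based on minimax subproblems attains it.

The hard systems are degenerate and have long integer coefficients. Our theorems therefore say nothing about random or well-conditioned data, or about small additive errors in the objective. They also do not prove the affine degeneracy conjecture, since the equations of a cell may be linearly dependent even when the formula is unsatisfiable.

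The first condition in (14) comes from the size of the primes used in Section 3, and it excludes bounded $n$ and bounded $k$. In the setting of inner-product problems, a similar loss was reduced by Chen [4] and removed by Saha, Xu and Ye [23]. We do not know whether their methods allow that condition to be replaced by $\min\{s,k\}\to\infty$.
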